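# The Price of Borrowing Strength: An Exact Trade-off Between Gain and Harm in Choice-Based Revenue Management

Claude

*Autonomous unpublished manuscript*

**Abstract.** A retailer that shares data across stores can earn more than one that lets each store decide alone, but it can also earn less. With finitely many possible sales records, some risk of harm is unavoidable. We determine how small that risk can be. Consider $K$ stores with multinomial logit (MNL) demand, arbitrary heterogeneity, and any fixed number $n$ of customers per store. Require the total expected loss relative to a local Bayes rule to be at most $\varepsilon$ for every configuration of preferences. We identify a relative entropy $I$ at which the value of borrowing changes abruptly. If $\varepsilon=e^{-rK}$ with $r<I$, one data-driven policy earns the whole gain that sales data can certify. If $r>I$, no policy that treats stores symmetrically earns a positive fraction of it. We also find the Gaussian law of the transition. The certified gain equals the oracle gain for chains with at most $n/2$ distinct preference vectors. The exponent depends on the decision. For a homogeneous chain with $d$ features, it is $\frac d2\log n+O(1)$ for demand forecasts and at least $\frac12\log n-O(1)$ for prices. For unconstrained assortments with product-specific utilities, it is at most $\log2+o(1)$.

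## 1. Introduction

A store that has served few customers knows little about their preferences. The rest of its chain has much more data, but those data describe other customers. Using them may improve the store's decisions or steer them toward the wrong market. A retailer considering a chain-wide demand model therefore needs to know what it can gain when the stores are alike and what it can lose when they are not.

Bekci, Jasin, and Uichanco (2026) study this problem under MNL demand. They give conditions under which shrinking toward a leave-one-out pooled estimate improves expected log-likelihood. Their guarantee requires moderate heterogeneity, enough local data, and a weight built from unknown population quantities. Their assortment and pricing results bound the regret of shrinkage, but do not show that it earns more than local estimation.

One might hope for a policy that always beats local decisions, as the James–Stein estimator does for normal means. Gutmann (1982) ruled this out: with finite sample spaces, admissible local rules remain admissible when their losses are added. The question is therefore quantitative. *How much worst-case harm must a retailer accept in order to collect the gain from borrowing?*

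Call a policy $\varepsilon$-safe if it never loses more than $\varepsilon$ in total expected reward relative to local decisions. Let $Q$ be the distribution of sales records across the chain. Let $I(Q)$ be its relative entropy from the record distributions under which the local rule is already Bayes. For chains whose oracle gain can be certified from sales data, we prove that the smallest $\varepsilon$ permitting a fraction $t\in(0,1)$ of that gain satisfies

$$
\log(1/\varepsilon)=K\,I(Q)-\sqrt{KV}\,\Phi^{-1}(t)+o(\sqrt K). \tag{1}
$$

Here $V$ is an explicit variance and $\Phi$ is the standard normal distribution function. Thus a gain of order $K$ costs only exponentially small harm. To first order, one percent of the gain costs as much as ninety-nine percent.

The paper makes three contributions. First, we prove a finite-sample converse: a safe policy can barely depart from the local rule until the evidence against that rule reaches $1/\varepsilon$. Second, we construct a policy that borrows almost fully once the evidence passes essentially the same level. The two results give (1). Third, we bound the exponent for assortment, pricing, and forecasting. More local data raise it without limit for prices and forecasts, but not for assortments.

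Section 2 reviews related work. Section 3 states the model, and Section 4 defines the gains and the exponent. Section 5 gives the main results, Section 6 applies them to the three decisions, and Section 7 concludes. Proofs are in the appendices.

## 2. Literature Review

**Transfer across markets.** Besides Bekci et al. (2026), Chen, Chen, and Zhang (2026) study transfer for dynamic assortment and pricing. Gupta and Kallus (2022) pool data across many unrelated stochastic programs. Their method comes within $\widetilde O(\sqrt K)$ of the best amount of pooling in total cost, which also bounds its harm by that order. Basu, Nguyen, and Sun (2021) give optimization problems in which no Stein phenomenon occurs.

**Compound decisions.** Robbins (1951) and Hannan and Robbins (1955) showed that one can approach an oracle that knows the empirical distribution of the parameters. Later work studies the rate of approach, including Polyanskiy and Wu (2021) for estimation and Chen et al. (2025) for selection. Our criterion is in the restricted-risk tradition of Hodges and Lehmann (1952), Efron and Morris (1971), and Koenker and Gu (2026). Gutmann (1982) shows that the harm cannot be zero. To our knowledge, its optimal size has not been determined before. With fixed $n$ the oracle is only partially identified. Li and Yang (2026) show that the resulting loss is exponentially small for binomial data, and our auxiliary Proposition 1(c) is an analogue for assortments.

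**Methods.** We use the duality between e-values and reverse information projections (Grünwald, de Heide, and Koolen 2024; Larsson, Ramdas, and Ruf 2025). Our certificates are one-sided versions of the unbiased risk estimates of Stein (1981). Online algorithms can have constant regret to a benchmark while competing with other experts (Even-Dar et al. 2008; Koolen 2013; Sani, Neu, and Lazaric 2014). One component of our policy combines the product weights of Cesa-Bianchi, Mansour, and Stoltz (2007) with Owen's (1972) integral formula for the Shapley value. Online algorithms alone cannot attain (1), as Remark 1 shows. The form of (1) parallels Strassen's (1962) expansion for hypothesis testing.

## 3. Multi-Store Decisions Under a Harm Constraint

### 3.1. Stores and Decisions

There are $K\ge2$ stores and $N$ products. The product features $X_1,\dots,X_N$ span $\mathbb R^d$, and the outside option has $X_0=0$. A customer with parameter $\beta$ chooses $i\in\{0,\dots,N\}$ with probability

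$$
P_i(\beta)=\frac{\exp(X_i^\top\beta)}{\sum_{j=0}^N\exp(X_j^\top\beta)}.
$$

A *chain* is a fixed, unknown vector $\boldsymbol\beta=(\beta_1,\dots,\beta_K)\in\Theta^K$, where $\Theta\subseteq\mathbb R^d$ is closed. No similarity between stores is assumed.

Each store observes $n\ge1$ independent customers. Its *record* $Y_k$ is the vector of choice counts, and records are independent across stores. They lie in a finite set $\mathcal Y$ of size $M$ and have multinomial probabilities $f_\beta(y)>0$. For a probability measure $G$ on $\Theta$, we call $f_G=\int f_\beta\,dG$ its *sales profile*. We write $\langle Q,u\rangle=\sum_yQ(y)u(y)$ and let $\widehat Q$ denote the empirical distribution of $\mathbf Y=(Y_1,\dots,Y_K)$. The letters $c$ and $C$ denote positive constants that may change from line to line.

Each store takes an action $a\in A$ and earns expected reward $R(a;\beta_k)$. The action may be an assortment, a price, or a demand forecast. The benchmark is a *local rule* $\delta_0:\mathcal Y\to A$.

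A *policy* $\pi$ maps $\mathbf Y$ to possibly randomized actions $a_1,\dots,a_K$. Its gain is

$$
\Gamma(\pi;\boldsymbol\beta)=\sum_{k=1}^K\mathbb E\big[R(a_k;\beta_k)-R(\delta_0(Y_k);\beta_k)\big].
$$

The policy is **$\varepsilon$-safe** if $\Gamma(\pi;\boldsymbol\beta)\ge-\varepsilon$ for every $\boldsymbol\beta\in\Theta^K$.

A policy is *anonymous* if permuting the records permutes the actions in the same way, in distribution. Randomly relabeling the stores makes any policy anonymous and preserves safety. Our upper bounds for anonymous policies therefore hold for all policies once the gain is averaged over relabelings of the chain.

### 3.2. Assumptions

Define

$$
w_\beta(y,a)=f_\beta(y)\big[R(a;\beta)-R(\delta_0(y);\beta)\big].
$$

Let $\mathcal J$ be the convex set of priors $J$ for which $\delta_0$ is Bayes, meaning that $\int w_\beta(y,a)\,dJ\le0$ for all $y$ and $a$.

**Assumption 1 (Bounded rewards).** $R$ is bounded and continuous.

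**Assumption 2 (Bayes benchmark).** There is $J_0\in\mathcal J$ such that $s(y,a):=-\int w_\beta(y,a)\,dJ_0>0$ whenever $a\ne\delta_0(y)$.

**Assumption 3 (Finite or smooth actions).** One of the following holds.

- **(F)** $A$ is finite.
- **(S)** $\Theta$ is compact and is the support of $J_0$. The set $A\subset\mathbb R^q$ is compact and convex. The derivatives of $R$ in $a$ up to third order are jointly continuous. Each $\delta_0(y)$ is interior to $A$, and $s(y,a)\ge c\|a-\delta_0(y)\|^2$.

Assumption 2 separates the value of borrowing from the value of repairing a poor local rule. If $\Theta$ is compact and $\delta_0$ is Bayes for no prior, Lemma A.1 shows that another local rule beats it by a constant at every $\beta$. The prior $J_0$ only describes the benchmark; the stores are not drawn from it. Section 6.1 verifies the assumption for the local maximum likelihood assortment with product-specific utilities.

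Case (F) covers assortments under arbitrary constraints and finite price menus. Case (S) covers continuous prices and forecasts. In both cases,

$$
|R(a;\beta)-R(\delta_0(y);\beta)|\le C\sqrt{s(y,a)}. \tag{2}
$$

## 4. Oracle Gain, Certified Gain, and the Borrowing Exponent

### 4.1. Oracle and Certified Gains

A *rule* $\delta$ maps one record to a distribution on $A$. Its gain at $\beta$ is $\gamma(\beta,\delta)=\sum_y\int w_\beta(y,a)\,\delta(da\mid y)$. An oracle that knows the distribution $G$ of preferences across stores gains, per store,

$$
\bar g(G)=\max_\delta\int\gamma(\beta,\delta)\,dG=\sum_y\max_a\int w_\beta(y,a)\,dG .
$$

The record frequencies reveal $f_G$, which need not determine $G$. We therefore call $u:\mathcal Y\to\mathbb R$ a *certificate* for $\delta$ if

$$
\langle f_\beta,u\rangle\le\gamma(\beta,\delta)\qquad\text{for all }\beta\in\Theta .
$$

Let $\mathcal U$ be the set of certificates for all rules. The *certified gain* of a sales profile $Q$ is

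$$
g(Q)=\sup_{u\in\mathcal U}\langle Q,u\rangle .
$$

Clearly $0\le g(f_G)\le\bar g(G)$.

**Proposition 1.**

(a) *If $\Theta$ is compact, then $g(Q)=\min\{\bar g(G):f_G=Q\}$ for every sales profile $Q$.*

(b) *If $G$ is supported on at most $n/2$ points, then $g(f_G)=\bar g(G)$.*

(c) *Suppose the actions are assortments and $R$ is MNL revenue with prices in $[0,p_{\max}]$. If $P_0(\beta)\ge\kappa$ for $G$-almost every $\beta$, where $0<\kappa\le\frac12$, then*

$$
\bar g(G)-g(f_G)\le 8p_{\max}\kappa^{-1}e^{-n\kappa^2}.
$$

By part (a), $g(Q)$ is the oracle gain for the least favorable preference distribution with profile $Q$.

### 4.2. The Borrowing Exponent

Let $\mathcal F$ be the closure of $\{f_J:J\in\mathcal J\}$. The *borrowing exponent* of a distribution $Q$ on $\mathcal Y$ is

$$
I(Q)=\min_{F\in\mathcal F}D_{\mathrm{KL}}(Q\,\|\,F).
$$

It is finite because $f_{J_0}>0$. The statistic $KI(\widehat Q)$ is the log likelihood ratio against the hypothesis that the local rule is Bayes.

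An *e-value* for this hypothesis is a function $E\ge0$ with $\langle F,E\rangle\le1$ for all $F\in\mathcal F$. Let $\mathcal E$ be the set of e-values. The first lemma is the finite case of a known duality (Larsson et al. 2025).

**Lemma 1.** *Let $F^\star$ attain $I(Q)$. Set $E_Q=Q/F^\star$ on the support of $Q$ and $E_Q=0$ elsewhere. Then $E_Q\in\mathcal E$ and*

$$
I(Q)=\langle Q,\log E_Q\rangle=\max_{E\in\mathcal E}\langle Q,\log E\rangle .
$$

The second lemma shows that any evidence against the local rule can be turned into a certified gain.

**Lemma 2.** *There is $C$ such that $\langle f_G,E\rangle\le1+C\,\bar g(G)^{1/6}$ for all $G$ and all $E\in\mathcal E$. Consequently, there is $c>0$ such that, for all $K$ and all $E\in\mathcal E$,*

$$
cK^{-5}\Big(\frac{KE+1}{K+2}-1\Big)\in\mathcal U .
$$

It follows that $g(Q)>0$ exactly when $I(Q)>0$. If $I(Q)>0$, then $\langle Q,E_Q\rangle>1$ by Jensen's inequality, and Lemma 2 applies with $K$ large. If $I(Q)=0$, then $Q\in\mathcal F$, and every certificate has nonpositive mean under $Q$.

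## 5. Finite-Sample Guarantees and the Exact Trade-off

### 5.1. No Borrowing Without Evidence

For data $\mathbf y\in\mathcal Y^K$, measure a policy's departure from the local rule by

$$
\mathcal D(\mathbf y)=\sum_{k}\mathbb E[s(y_k,a_k)\mid\mathbf Y=\mathbf y].
$$

In case (F), this is within constant factors of the expected number of stores that change their decision.

**Theorem 1.** *Every anonymous $\varepsilon$-safe policy satisfies, for every $\mathbf y$ with empirical distribution $\widehat Q$,*

$$
\mathcal D(\mathbf y)\le e\,(K+1)^{M+1}\,\varepsilon\,e^{KI(\widehat Q)} .
$$

### 5.2. A Leave-One-Out Policy

The natural response to Theorem 1 is to borrow when $KI(\widehat Q)>\log(1/\varepsilon)$. A test of level $\varepsilon$ does not establish safety, however. It controls errors only under the null hypothesis, and other chains can cross the threshold often and select a harmful rule. Our policy has two parts. The main part opens gradually as evidence accumulates. A small reserve turns that evidence into enough gain to cover the losses of the main part.

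The policy takes the following inputs:

- rules $\delta_1,\dots,\delta_m$ with certificates $u_1,\dots,u_m$, where $\|u_j\|_\infty\le b$;
- positive functions $E_1,\dots,E_\ell$ with $|\log E_i|\le B$, where $B\ge1$;
- a number $\sigma\in(0,b]$ such that each $\sigma(E_i-1)$ is a certificate for a rule $\delta_i'$;
- a harm budget $\varepsilon>0$ and a parameter $\eta\in(0,\frac12]$.

Set $\zeta=\eta^2\sigma/(3bK)$. For a list $\mathbf x$ of records and $\lambda\in[0,1]$, define

$$
W_i(\lambda;\mathbf x)=\frac{\varepsilon}{\sigma\ell}\prod_{y\in\mathbf x}\big(1+\lambda(E_i(y)-1)\big),\qquad W=\sum_iW_i,\qquad L(\mathbf x)=\log W(1;\mathbf x).
$$

The reserve weights and the gate are

$$
r_i(\mathbf x)=\int_0^1\frac{W_i(\lambda;\mathbf x)}{1+W(\lambda;\mathbf x)}\,d\lambda,\qquad
\psi(\mathbf x)=\min\Big\{1,\ \zeta\big(e^{\eta(L(\mathbf x)-B-1)/B}-1\big)_+\Big\}.
$$

The scores and weights of the main part are

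$$
U_j(\mathbf x)=\sum_{y\in\mathbf x}u_j(y)-10\eta bK,\qquad
q_j(\mathbf x)=\frac{e^{\eta U_j(\mathbf x)/b}}{m/\zeta+\sum_{j'}e^{\eta U_{j'}(\mathbf x)/b}} .
$$

Store $k$ evaluates these quantities on the other stores' records $\mathbf Y_{-k}$. It selects $\delta_i'$ with probability $\eta r_i$, selects $\delta_j$ with probability $(1-\eta)\psi q_j$, and otherwise selects $\delta_0$. It then applies the selected rule to its own record.

**Theorem 2.** *This policy is anonymous. With $\tau=1+B+(B/\eta)\log(2/\zeta)$, it satisfies, for every chain,*

$$
\Gamma\ \ge\ \mathbb E\left[\Big(\max_j\sum_ku_j(Y_k)-11\eta bK-\frac b\eta\log\frac m\zeta\Big)_+\mathbf 1\{L(\mathbf Y)\ge\tau\}\right]-\varepsilon .
$$

*In particular, it is $\varepsilon$-safe.*

The bound does not involve $M$, and the small scale $\sigma$ enters only through logarithms. The library can contain any rules, such as a grid of shrinkage weights and targets. For a fixed library, $\sigma$ polynomial in $1/K$, and $\eta=K^{-1/2}$, the subtracted terms are $O(\sqrt K\log K)$.

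### 5.3. Main Result

Consider chains $\boldsymbol\beta^{(K)}$ whose empirical distributions $G_K$ converge weakly to $G$. Write $Q_K=f_{G_K}$ and $Q=f_G$, and define

$$
V=\int\operatorname{Var}_\beta\big(\log E_Q(Y)\big)\,dG(\beta).
$$

**Theorem 3.** *Suppose Assumptions 1–3 hold, and let $\varepsilon_K\in(0,1]$ be any sequence. There are anonymous $\varepsilon_K$-safe policies $\pi_K^\star$, not depending on the chains, with the following property. For every convergent sequence of chains with $I(Q)>0$, we have $V>0$. If*

$$
\frac{KI(Q_K)-\log(1/\varepsilon_K)}{\sqrt{KV}}\longrightarrow z\in[-\infty,\infty],
$$

*then*

$$
\liminf_{K\to\infty}\frac{\Gamma(\pi^\star_K;\boldsymbol\beta^{(K)})}{K}\ \ge\ \Phi(z)\,g(Q),
$$

*and all anonymous $\varepsilon_K$-safe policies $\pi_K$ satisfy*

$$
\limsup_{K\to\infty}\frac{\Gamma(\pi_K;\boldsymbol\beta^{(K)})}{K}\ \le\ \Phi(z)\,\bar g(G).
$$

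Take $\varepsilon_K=e^{-rK}$. The same policy earns the full certified gain on every chain with $I(Q)>r$. On chains with $0<I(Q)<r$, every anonymous safe policy has vanishing gain per store. The threshold is therefore exact whether or not $G$ is identified.

When $g(Q)=\bar g(G)$, the two bounds agree for every $z$, which gives (1). By Proposition 1, this covers all $G$ with at most $n/2$ support points. For compact $\Theta$, it also covers the least favorable $G$ for every sales profile. For assortments with $P_0\ge\kappa$, the bounds differ by an amount exponentially small in $n$.

**Remark 1 (Sequential policies fall short).** Suppose store $k$ may use only $Y_1,\dots,Y_k$. Take a homogeneous chain and $\varepsilon_K=e^{-rK}$ with $0<r<I(Q)$. The proof of Theorem 1 uses safety only under priors $J^{\otimes K}$ with $J\in\mathcal J$, under which no store has positive gain. It therefore applies to the first $k$ stores alone, after symmetrization. So for any $\rho<r/I(Q)$, the first $\rho K$ stores gain $o(K)$ in total. A sequential policy earns at most the fraction $1-r/I(Q)$ of the oracle gain.

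**Remark 2 (Safety for each store).** Suppose every individual store must have expected gain at least $-\varepsilon$. Fix the other stores' parameters and average store $k$'s action over their records. This gives a rule $\delta$. Integrating its gain against $J_0$ yields $\sum_y\int s(y,a)\,\delta(da\mid y)\le\varepsilon$. By (2), the store gains at most $C\sqrt\varepsilon$, however large the chain. Exponentially small harm is possible only because gains at some stores offset losses at others.

## 6. Implications for Assortment, Pricing, and Forecasting Decisions

We now examine how the exponent changes with $n$. Constants in this section do not depend on $n$.

### 6.1. Assortment Decisions

Let each product have its own utility, so that $d=N$, the $X_i$ are the unit vectors, and $\Theta=\mathbb R^N$. Prices are positive integers $p_1>\dots>p_N$, and every subset of products is feasible. For $v\in\mathbb R^{N+1}$, write

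$$
R(S;v)=\frac{\sum_{j\in S}p_jv_j}{v_0+\sum_{j\in S}v_j},\qquad h_j(v)=\sum_{i=1}^N(p_i-p_j)_+v_i-p_jv_0 .
$$

The reward is $R(S;P(\beta))$. For positive $v$, the revenue-ordered set $\{j:h_j(v)<0\}$ is optimal (Talluri and van Ryzin 2004).

Fix a positive vector $\omega$ with $0<|h_j(\omega)|<1$ for all $j$, and set $\delta_0(y)=\{j:h_j(y+\omega)<0\}$. Each $h_j(y)$ is an integer. Hence, whenever $y_0>0$, this rule maximizes revenue under the local maximum likelihood estimate $y/n$, and $\omega$ only breaks ties.

**Proposition 2.** *Assumptions 1–3 hold for every $n$. For every compact $\Theta_0\subset\mathbb R^N$,*

$$
\limsup_{n\to\infty}\ \sup_{G:\,G(\Theta_0)=1}I(f_G)\le\log2 .
$$

The bound is uniform in $G$. It includes stores within $n^{-1/2}$ of a tie between assortments, where local mistakes remain frequent.

### 6.2. Pricing Decisions

Write $X_i=(Z_i,-p_i)$ and $\beta=(\beta',\alpha)$. Let $\Theta$ be compact and convex, with price sensitivity $\alpha>0$ throughout. Optimal MNL prices have a common markup over unit costs $c_i\ge0$ (Li and Huh 2011). We take that markup $a$, in a compact interval $A$, as the action:

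$$
R(a;\beta)=\frac{a\,v(\beta)e^{-\alpha a}}{1+v(\beta)e^{-\alpha a}},\qquad v(\beta)=\sum_{i=1}^Ne^{Z_i^\top\beta'-\alpha c_i}.
$$

Let $a^\star(\beta)$ be the unconstrained optimal markup, and let $\widehat\beta(y)$ be the local maximum likelihood estimate.

**Proposition 3.** *Let $\beta^\circ$ be interior to $\Theta$, with $a^\star(\beta^\circ)$ interior to $A$. Suppose the local rules satisfy Assumptions 1–3 and $|\delta_0(y)-a^\star(\widehat\beta(y))|\le C/n$ whenever $\widehat\beta(y)$ is in a fixed neighborhood of $\beta^\circ$. Then*

$$
I(f_{\beta^\circ})\ge\tfrac12\log n-O(1).
$$

### 6.3. Demand Forecasts

Let $\Theta$ be compact and convex with nonempty interior. An action is a vector of choice probabilities, each at least $\frac12\min_{i,\beta}P_i(\beta)$. The reward is the expected log-likelihood $R(a;\beta)=\sum_iP_i(\beta)\log a_i$. Let $\delta_0$ be the posterior predictive rule for a prior $J_0$ with a continuous positive density.

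**Proposition 4.** *Assumptions 1–3 hold, and $I(Q)=D_{\mathrm{KL}}(Q\,\|\,f_{J_0})$ for all $n$ and $Q$. For $\beta^\circ$ interior to $\Theta$,*

$$
I(f_{\beta^\circ})=\tfrac d2\log n+O(1).
$$

For a homogeneous chain, each added store multiplies the unavoidable harm by about $e^{-I}$. The three propositions give the following values.

| Decision | Factor per store, $e^{-I}$ |
|---|---|
| Demand forecast | of order $n^{-d/2}$ |
| Price | $O(n^{-1/2})$ |
| Assortment | at least $\frac12-o(1)$ |

A safety guarantee for likelihood therefore does not carry over to assortment revenue.

## 7. Conclusion

Borrowing across stores carries a risk of harm that is exponentially small in the number of stores. We have identified the exponent and the second-order term, and given a policy that attains both. The policy borrows when the evidence against the local rule exceeds the reciprocal of the harm budget. Theorems 1–3 use only that $f_\beta$ is a positive, continuous family of distributions on a finite set. They therefore also apply to other choice models and to stochastic programs with discrete demand.

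Two limitations remain. Theorem 3 fixes $n$ and $N$, and its error terms grow with the number of possible records. Its policy also uses large libraries of rules and e-values. Theorem 2 permits small libraries at any $K$, but we have not shown how to choose or compute them efficiently.

## Appendix A. Certificates and E-Values

We use the following form of the minimax theorem (Fan 1953). Let $H(x,x')$ be affine in each argument on a product of convex sets. If the first set is compact Hausdorff and $H$ is continuous in $x$, then $\max_x\inf_{x'}H=\inf_{x'}\max_xH$.

**Lemma A.1.** *$u\in\mathcal U$ if and only if $\langle f_G,u\rangle\le\bar g(G)$ for every $G$.*

*Proof.* The set of rules is convex and weakly compact. Apply the minimax theorem to $H(\delta,G)=\int\gamma(\beta,\delta)\,dG-\langle f_G,u\rangle$. ∎

**Proof of Lemma 1.** Since $I(Q)<\infty$, the distribution $F^\star$ is positive on the support of $Q$. First-order optimality in the direction of $F\in\mathcal F$ gives $\langle F,E_Q\rangle\le1$. For any $E\in\mathcal E$, Jensen's inequality gives

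$$
\langle Q,\log E\rangle-I(Q)=\langle Q,\log(EF^\star/Q)\rangle\le\log\langle F^\star,E\rangle\le0 ,
$$

and the left side is zero for $E=E_Q$. ∎

**Proof of Lemma 2.** Put $t=\bar g(G)$. Every summand in the definition of $\bar g$ is nonnegative, so

$$
\int w_\beta(y,a)\,dG\le t\qquad\text{for all }y,a. \tag{3}
$$

We will add a nonnegative measure to $G$ so that the sum is a multiple of a prior in $\mathcal J$. If the added mass is $\nu$, then $\langle f_G,E\rangle\le1+\nu$ for every $E\in\mathcal E$.

*Case (F).* Let $s_{\min}$ be the minimum of $s(y,a)$ over all $y$ and all $a\ne\delta_0(y)$. By (3), adding $(t/s_{\min})J_0$ suffices. Thus

$$
\langle f_G,E\rangle\le1+\bar g(G)/s_{\min}. \tag{4}
$$

This implies the first claim because $\bar g$ is bounded.

*Case (S).* E-values are bounded by $1/\min_yf_{J_0}(y)$, and $t=0$ means $G\in\mathcal J$. We may therefore assume that $t$ is small and positive. For a measure $\nu$ and a record $y$, set

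$$
H_\nu(x)=-\int w_\beta(y,\delta_0(y)+x)\,d\nu .
$$

We have $H_G(0)=0$ and $H_G\ge-t$, and the derivatives of $H_G$ up to third order are uniformly bounded. A Taylor expansion at distance $\sqrt t$ gives $\|\nabla H_G(0)\|\le C\sqrt t$.

Let $\phi(\beta)=\big(\nabla_aw_\beta(y,\delta_0(y))\big)_{y\in\mathcal Y}$. Then $\int\phi\,dJ_0=0$. Because $J_0$ has full support, a linear functional that is nonnegative on $\phi(\Theta)$ must vanish there. Hence $0$ is in the relative interior of the convex hull of $\phi(\Theta)$. Since $\|\int\phi\,dG\|\le C\sqrt t$, there are a prior $G'$ and $0\le t'\le C\sqrt t$ with $\int\phi\,d(G+t'G')=0$.

For every $y$, the function $\widetilde H=H_{G+t'G'}$ now has zero value and gradient at $0$, and $\widetilde H\ge-C\sqrt t$. A Taylor expansion at distance $t^{1/6}$ gives $\nabla^2\widetilde H(0)\succeq-Ct^{1/6}\,\mathrm{Id}$. It follows that

$$
\widetilde H(x)\ge-Ct^{1/6}\|x\|^2 .
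$$

For $\|x\|\le t^{1/6}$ this is Taylor's theorem, and for larger $\|x\|$ it follows from $\widetilde H\ge-C\sqrt t$. Since $H_{J_0}(x)\ge c\|x\|^2$, adding $t'G'+Ct^{1/6}J_0$ to $G$ suffices.

*The certificate.* Let $\widetilde E=(KE+1)/(K+2)$. The first claim gives

$$
\langle f_G,\widetilde E-1\rangle\le Ct^{1/6}-\frac1{K+2}\le C^6(K+2)^5\,t .
$$

The last inequality is trivial unless $(K+2)Ct^{1/6}>1$. In that case, multiply $Ct^{1/6}$ by the fifth power of this quantity. Lemma A.1 completes the proof. ∎

**Proof of Proposition 1.**

(a) For any rule $\delta$ and any $u\in\mathbb R^{\mathcal Y}$, adding the constant $\min_\beta[\gamma(\beta,\delta)-\langle f_\beta,u\rangle]$ to $u$ produces a certificate. Hence

$$
g(Q)=\sup_{\delta,u}\min_G\Big[\int\gamma(\beta,\delta)\,dG+\langle Q-f_G,u\rangle\Big].
$$

The priors form a weakly compact convex set, so the supremum and minimum can be exchanged. The inner supremum is then $\bar g(G)$ if $f_G=Q$, and $+\infty$ otherwise.

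(b) Every polynomial of degree at most $n$ in $P(\beta)$ has the form $\langle f_\beta,u\rangle$. To see this, make it homogeneous of degree $n$ using $\sum_iP_i=1$.

Let $\delta$ attain $\bar g(G)$, and let $\beta^1,\dots,\beta^r$ be the atoms of $G$. Choose a polynomial $T$ of degree at most $r-1$ with $T(P(\beta^i))=\gamma(\beta^i,\delta)$. Fix $\xi>0$. Since $\beta$ is a continuous function of $P(\beta)$, we have $T(P(\beta))-\xi\le\gamma(\beta,\delta)$ when $P(\beta)$ is near some $P(\beta^i)$. Both sides are bounded everywhere. For large $\Lambda$, the polynomial

$$
T(P)-\xi-\Lambda\prod_{i=1}^r\|P-P(\beta^i)\|^2
$$

therefore lies below $\gamma(\cdot,\delta)$ on $\Theta$. Its degree is at most $2r\le n$, and its mean under $G$ is $\bar g(G)-\xi$.

(c) For an assortment $S$, put $o_j=P_j/P_0$, $o_S=\sum_{j\in S}o_j$, and $x=1-\kappa(1+o_S)$. For every integer $r\ge0$,

$$
\frac1{1+o_S}=\kappa\sum_{i=0}^{2r-1}x^i+\frac{x^{2r}}{1+o_S}.
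$$

Hence, for every $\beta$, the revenue lies between

$$
R^-(S)=\kappa\Big(\sum_{j\in S}p_jo_j\Big)\sum_{i=0}^{2r-1}x^i
\qquad\text{and}\qquad
R^+(S)=R^-(S)+x^{2r}\sum_{j\in S}p_jo_j .
$$

Both are polynomials of degree at most $2r+1$ in the odds $o_j$. For a record with $y_0\ge1$, take $r=\lfloor(y_0-1)/2\rfloor$. For $y_0=0$, take $R^-=0$ and $R^+=p_{\max}$.

Let $\delta$ be a deterministic rule attaining $\bar g(G)$. The factor $P_0^{y_0}$ in $f_\beta(y)$ clears all denominators, so

$$
\sum_yf_\beta(y)\big[R^-(\delta(y))-R^+(\delta_0(y))\big]
$$

is a polynomial of degree $n$ in $P$. It lies below $\gamma(\beta,\delta)$ and thus defines a certificate.

If $P_0\ge\kappa$, then $0\le x\le1-\kappa$, and so $R^+-R^-\le p_{\max}\kappa^{-1}(1-\kappa)^{y_0-2}$. The polynomial falls short of $\gamma(\beta,\delta)$ by at most

$$
8p_{\max}\kappa^{-1}\sum_yf_\beta(y)(1-\kappa)^{y_0}=8p_{\max}\kappa^{-1}(1-\kappa P_0)^n\le8p_{\max}\kappa^{-1}e^{-n\kappa^2}.\qquad∎
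$$

## Appendix B. Proofs of the Main Results

**Proof of Theorem 1.** Fix $J'\in\mathcal J$ and put $J=(KJ'+J_0)/(K+1)$. Draw the store parameters independently from $J$. Given $\mathbf Y=\mathbf x$, the expected loss from using $a$ instead of $\delta_0(x_k)$ at store $k$ is

$$
-\frac1{f_J(x_k)}\int w_\beta(x_k,a)\,dJ\ \ge\ \frac{s(x_k,a)}{K+1}.
$$

Averaging the safety constraint over the parameters gives

$$
\sum_{\mathbf x\in\mathcal Y^K}f_J^{\otimes K}(\mathbf x)\,\mathcal D(\mathbf x)\le(K+1)\varepsilon .
$$

The function $\mathcal D$ is nonnegative. By anonymity, it is constant on the set of $\mathbf x$ with empirical distribution $\widehat Q$. By the method of types (Cover and Thomas 2006, Theorem 11.1.4), that set has probability at least

$$
(K+1)^{-M}e^{-KD_{\mathrm{KL}}(\widehat Q\|f_J)}\ \ge\ e^{-1}(K+1)^{-M}e^{-KD_{\mathrm{KL}}(\widehat Q\|f_{J'})},
$$

where we used $f_J\ge\frac K{K+1}f_{J'}$. Optimizing over $J'$ proves the claim. ∎

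**Proof of Theorem 2.** The weights are symmetric in the records and satisfy $\sum_ir_i\le1$ and $\sum_jq_j\le1$. The policy is therefore well defined and anonymous.

*Step 1: reduction to a pointwise inequality.* Store $k$ selects its rule independently of $Y_k$. Conditioning on $\mathbf Y_{-k}$ and applying the certificates gives

$$
\Gamma\ge\mathbb E\big[\eta\sigma S_1(\mathbf Y)+(1-\eta)S_2(\mathbf Y)\big],
$$

where

$$
S_1(\mathbf y)=\sum_{k,i}r_i(\mathbf y_{-k})\big(E_i(y_k)-1\big),\qquad
S_2(\mathbf y)=\sum_{k,j}\psi(\mathbf y_{-k})\,q_j(\mathbf y_{-k})\,u_j(y_k).
$$

Fix $\mathbf y$. Below, quantities written without a data argument are evaluated at $\mathbf y$.

*Step 2: the reserve.* Put $N_k(\lambda)=\sum_iW_i(\lambda;\mathbf y_{-k})(E_i(y_k)-1)$. Then

$$
W(\lambda;\mathbf y)=W(\lambda;\mathbf y_{-k})+\lambda N_k(\lambda),\qquad
\partial_\lambda W(\lambda;\mathbf y)=\sum_kN_k(\lambda).
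$$

For either sign of $N_k$, the first identity implies

$$
\frac{N_k(\lambda)}{1+W(\lambda;\mathbf y_{-k})}\ge\frac{N_k(\lambda)}{1+W(\lambda;\mathbf y)}.
$$

Sum over $k$ and integrate. Since $W(0;\mathbf y)=\varepsilon/\sigma$,

$$
S_1\ge\int_0^1\partial_\lambda\log\big(1+W(\lambda;\mathbf y)\big)\,d\lambda\ge\log(1+e^L)-\frac\varepsilon\sigma. \tag{5}
$$

*Step 3: stability of the main part.* Deleting one record changes $L$ by at most $B$ and each $U_j$ by at most $b$. It therefore changes $\log(\psi+\zeta)$ by at most $\eta$ and $\log q_j$ by at most $2\eta$. We have $e^x-1\le2x$ on $[0,1]$ and $e^{2\eta}\le3$. Hence

$$
|\psi(\mathbf y_{-k})q_j(\mathbf y_{-k})-\psi q_j|\le2\eta(\psi+\zeta)\cdot3q_j+4\eta\psi q_j=(10\eta\psi+6\eta\zeta)q_j .
$$

It follows that

$$
S_2\ge\psi\sum_jq_jU_j-6\eta\zeta bK. \tag{6}
$$

*Step 4: the weighted score.* Set $U_0=0$, $\nu_0=1$, and $\nu_j=\zeta/m$ for $j\ge1$. Let $Z=\sum_{j\ge0}\nu_je^{\eta U_j/b}$ and $q_0=1/Z$, so that $q_j=\nu_je^{\eta U_j/b}/Z$ for all $j\ge0$. The log-sum inequality gives

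$$
\frac\eta b\sum_{j\ge0}q_jU_j=\log Z+\sum_{j\ge0}q_j\log\frac{q_j}{\nu_j}\ge\log Z-\zeta .
$$

Moreover,

$$
\frac b\eta\log Z\ \ge\ x:=\Big(\max_{j\ge1}U_j-\frac b\eta\log\frac m\zeta\Big)_+ .
$$

Combining these bounds with (6) and $1+6\eta^2K\le3K$ gives

$$
S_2\ge\psi x-\frac{3\zeta bK}\eta=\psi x-\eta\sigma. \tag{7}
$$

*Step 5: the reserve covers the deficit.* If $L\le1$, then $\psi$ and all $\psi(\mathbf y_{-k})$ vanish, so $S_2=\psi x=0$. If $L>1$, then (5) gives $\eta\sigma S_1\ge\eta\sigma-\varepsilon$, which offsets the last term in (7). In both cases,

$$
\eta\sigma S_1+(1-\eta)S_2\ge(1-\eta)\psi x-\varepsilon .
$$

Finally, $\psi=1$ when $L\ge\tau$, and $(1-\eta)x\ge(x-\eta bK)_+$ because $0\le x\le bK$. Taking expectations proves the theorem. ∎

**Lemma B.1.** *If $I(Q)>0$, then $V>0$, $I(Q_K)\to I(Q)$, and $\sqrt{K/V}\,\big(I(\widehat Q)-I(Q_K)\big)$ converges in distribution to a standard normal.*

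*Proof.* The profile $Q$ is positive, and $Q_K\to Q$. For $Q'$ near $Q$, the function $F\mapsto-\langle Q',\log F\rangle$ is strictly convex where finite, so it has a unique minimizer $F_{Q'}$ in $\mathcal F$. Comparison with $f_{J_0}$ shows that these minimizers are bounded away from zero. By compactness and uniqueness, $F_{Q'}\to F_Q$ as $Q'\to Q$.

The difference between the minimum values at $Q''$ and $Q'$ lies between $-\langle Q''-Q',\log F_{Q''}\rangle$ and $-\langle Q''-Q',\log F_{Q'}\rangle$. Adding the smooth entropy term gives, as $Q',Q''\to Q$,

$$
I(Q'')-I(Q')=\langle Q''-Q',\log E_Q\rangle+o(\|Q''-Q'\|).
$$

Take $Q''=\widehat Q$ and $Q'=Q_K=\mathbb E\widehat Q$. The remainder is $o_P(K^{-1/2})$. The leading term is an average of independent, centered, uniformly bounded variables whose average variance tends to $V$.

If $\log E_Q$ were constant, then $Q=F_Q$ and $I(Q)=0$. It is therefore nonconstant, and $V>0$ because every $f_\beta$ is positive. The Lindeberg central limit theorem completes the proof. ∎

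**Proof of Theorem 3.** By Lemma B.1, every deterministic sequence $t_K=o(\sqrt K)$ satisfies

$$
\Pr\big(KI(\widehat Q)\ge\log(1/\varepsilon_K)+t_K\big)\to\Phi(z). \tag{8}
$$

*Lower bound.* We choose the inputs of Theorem 2. Let the $E_i$ be the functions $(KE_{Q'}+1)/(K+2)$, where $Q'$ ranges over the $\ell\le(K+1)^M$ possible empirical distributions of $K$ records. These functions lie between $1/(K+2)$ and $1/\min_yf_{J_0}(y)$, so we may take $B=O(\log K)$. By Lemma 2, we may take $\sigma=cK^{-5}\le1$.

Fix a dense sequence $(u_j)$ in $\mathcal U$ with $u_1=0$. Set $b=1+\log K$ and $\eta=b^{-2}$. The library consists of those $u_j$ with $j\le K$ and $\|u_j\|_\infty\le b$. Let $\pi_K^\star$ be the resulting policy with budget $\varepsilon_K$.

With these choices, $\tau=O(\log^4K)$, and the terms subtracted in Theorem 2 are $o(K)$. Keeping only the summand $Q'=\widehat Q$ in $W$ gives

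$$
L(\mathbf Y)\ge KI(\widehat Q)-\log(1/\varepsilon_K)-M\log(K+1)-2 .
$$

By (8), $\liminf\Pr(L(\mathbf Y)\ge\tau)\ge\Phi(z)$. Each fixed $u_j$ eventually enters the library, and $K^{-1}\sum_ku_j(Y_k)\to\langle Q,u_j\rangle$ in probability. Theorem 2 then gives $\liminf\Gamma/K\ge\Phi(z)\langle Q,u_j\rangle_+$. Take the supremum over $j$.

*Upper bound.* Let $\Gamma(\mathbf Y)$ be the conditional expected gain of $\pi_K$ given the data. By anonymity, stores with the same record have the same conditional action distribution. Hence

$$
\frac{\Gamma(\mathbf Y)}K\le\sum_y\max_a\frac1K\sum_k\mathbf 1\{Y_k=y\}\big[R(a;\beta_k)-R(\delta_0(y);\beta_k)\big].
$$

Each inner average converges in probability to $\int w_\beta(y,a)\,dG$. The convergence is uniform in $a$, by finiteness in case (F) and by uniform Lipschitz continuity in case (S). The right side is bounded, so it converges to $\bar g(G)$ in $L^1$.

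On the event $KI(\widehat Q)<\log(1/\varepsilon_K)-(M+2)\log(K+1)$, Theorem 1 gives $\mathcal D(\mathbf Y)\le1$. By (2) and the Cauchy–Schwarz inequality, $\Gamma(\mathbf Y)\le C\sqrt K$ on this event. By (8), the complementary event has probability tending to $\Phi(z)$. Taking expectations proves the bound. ∎

## Appendix C. Proofs for the Three Decisions

**Proof of Proposition 2.** We identify $\beta$ with $P=P(\beta)$.

*Step 1: revenue gaps.* For positive $v$, let $R^\star$ be the zero of the decreasing function $r\mapsto\sum_i(p_i-r)_+v_i-rv_0$. This function is $\|v\|_1$-Lipschitz and equals $h_j(v)$ at $r=p_j$. With $S^\star=\{j:h_j(v)<0\}$,

$$
R^\star-R(S;v)=\frac{\sum_{j\in S\triangle S^\star}|p_j-R^\star|\,v_j}{v_0+\sum_{j\in S}v_j}\ \ge\ \sum_{j\in S\triangle S^\star}\frac{|h_j(v)|\,v_j}{\|v\|_1^2}. \tag{9}
$$

*Step 2: the benchmark is Bayes.* Let $J_0$ be the Dirichlet$(\omega)$ law of $P$. Given $y$, the normalized subvector of $P$ on $S\cup\{0\}$ is Dirichlet with parameters $y_i+\omega_i$. The posterior expected revenue is therefore exactly $R(S;y+\omega)$.

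Each $|h_j(y+\omega)|$ is at least the distance from $h_j(\omega)$ to the integers. By (9), $\delta_0(y)$ beats every other assortment by at least $cn^{-2}$ in posterior expected revenue. The Dirichlet–multinomial formula gives $f_{J_0}(y)\ge cn^{-C}$. Hence Assumptions 1–3 hold, with $s_{\min}\ge cn^{-C}$.

*Step 3: a mirror store.* Fix a small $\rho>0$. We show that every $P\in P(\Theta_0)$ has mass at least $1/(2+C\rho)$ under some prior $J_P$ with $\bar g(J_P)\le C_\rho e^{-c_\rho n}$.

On $P(\Theta_0)$, both $-h_1(P)$ and the differences

$$
h_{j+1}(P)-h_j(P)=(p_j-p_{j+1})(P_0+\dots+P_j)
$$

are bounded below by a positive constant. So at most one index $j$ has $|h_j(P)|\le\rho$, and such an index satisfies $j\ge2$. If there is none, or if $h_j(P)=0$, let $J_P$ be the point mass at $P$. By Hoeffding's inequality and (9), $\delta_0(Y)$ is then optimal except with exponentially small probability.

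Otherwise, let $e_0,\dots,e_N$ be the unit vectors of $\mathbb R^{N+1}$, and consider $\Lambda(t)=\sum_iP_ie^{th_j(e_i)}$. It satisfies $\Lambda(0)=1$, $\Lambda'(0)=h_j(P)$, and $\Lambda''(0)\ge c$. Thus $\Lambda(t)=1$ has a nonzero root

$$
t=-\frac{2h_j(P)}{\Lambda''(0)}\,(1+O(\rho)).
$$

Define the probability vector $P'$ by $P_i'=P_ie^{th_j(e_i)}$. Then

$$
\|P'-P\|=O(\rho),\qquad h_j(P')=\Lambda'(t)=-h_j(P)(1+O(\rho)),\qquad f_{P'}(y)=e^{th_j(y)}f_P(y).
$$

Let $S^-=\{1,\dots,j-1\}$ and $S^+=\{1,\dots,j\}$. Their revenue difference is

$$
\Delta(P)=R(S^-;P)-R(S^+;P)=\frac{h_j(P)\,P_j}{(P_0+\dots+P_{j-1})(P_0+\dots+P_j)}.
$$

Let $J_P$ give $P$ and $P'$ weights proportional to $1$ and

$$
\lambda=-e^{th_j(\omega)}\,\Delta(P)/\Delta(P')=1+O(\rho).
$$

The posterior advantage of $S^-$ over $S^+$ is a positive multiple of $\Delta(P)\big(1-e^{th_j(y+\omega)}\big)$. Since $t$ and $\Delta(P)$ have opposite signs, this has the sign of $h_j(y+\omega)$.

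By (9), for small $\rho$, every other assortment is worse than both $S^-$ and $S^+$ at both $P$ and $P'$. So $\delta_0(y)$ is a Bayes action for $J_P$ whenever $\delta_0(y)\in\{S^-,S^+\}$. By Hoeffding's inequality, this fails with exponentially small probability under both $P$ and $P'$. The claim follows.

*Step 4: conclusion.* By (4), every $E\in\mathcal E$ satisfies, uniformly on $P(\Theta_0)$,

$$
\langle f_P,E\rangle\le(2+C\rho)\big(1+\bar g(J_P)/s_{\min}\big)=2+C\rho+o(1).
$$

Lemma 1 and Jensen's inequality give $I(f_G)\le\log(2+C\rho+o(1))$. Let $n\to\infty$ and then $\rho\to0$. ∎

**Proof of Proposition 3.** The markup $a^\star$ is the unique solution of $\alpha a=1+v(\beta)e^{-\alpha a}$. It is smooth in $\beta$ and has a strictly negative derivative in $\alpha$. The curvature $H(\beta)=-\partial_a^2R(a^\star(\beta);\beta)$ is positive.

Let $\mu(\beta)$ and $\Sigma(\beta)\succ0$ be the mean and covariance of a customer's chosen feature vector. The map $\mu$ is a diffeomorphism onto its image. With $\bar X=n^{-1}\sum_iy_iX_i$, we have $\widehat\beta=\mu^{-1}(\bar X)$ whenever $\bar X\in\mu(\Theta)$. Let $\varphi$ be a smooth, compactly supported function on $\mathbb R^d$ that equals $a^\star\circ\mu^{-1}$ near $\mu(\Theta)$.

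Choose a smooth cutoff $0\le\chi\le1$ that equals one near $x^\circ=\mu(\beta^\circ)$. Take its support small enough that, on it, $\nabla\varphi\ne0$, the hypothesis on $\delta_0$ applies, and $\delta_0$ is interior to $A$ for large $n$. Define

$$
T(x)=\chi(x)\tanh\!\big(\sqrt n\,(\varphi(x)-\varphi(x^\circ))\big),\qquad
\Psi(x)=\chi(x)\operatorname{sech}^2\!\big(\sqrt n\,(\varphi(x)-\varphi(x^\circ))\big).
$$

Then $|T|\le1$, $\nabla T=\sqrt n\,\Psi\nabla\varphi+O(1)$, and $\nabla^2T=O(n)$.

For any $J\in\mathcal J$, the first-order conditions for the Bayes markups give

$$
\int\mathbb E_\beta\big[T(\bar X)\,\partial_aR(\delta_0(Y);\beta)\big]\,dJ=0. \tag{10}
$$

We evaluate the integrand uniformly over $\beta\in\Theta$. Replace $\delta_0(Y)$ by $\varphi(\bar X)$ and expand around $\mu=\mu(\beta)$. This shows that the integrand equals

$$
-H(\beta)\,\nabla\varphi(\mu)^\top\mathbb E_\beta\big[T(\bar X)(\bar X-\mu)\big]+O(1/n).
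$$

Let $\xi$ be the first customer's centered feature vector. By symmetry, the expectation equals $\mathbb E_\beta[T(\bar X)\xi]$. Expand $T$ around $\bar X-\xi/n$, which is independent of $\xi$. Using $\nabla^2T=O(n)$, we obtain

$$
\mathbb E_\beta[T(\bar X)\xi]=\frac1n\Sigma\,\mathbb E_\beta\nabla T(\bar X)+O(1/n)
=\frac1{\sqrt n}\Sigma\,\mathbb E_\beta\big[\Psi(\bar X)\nabla\varphi(\bar X)\big]+O(1/n).
$$

Replacing $\nabla\varphi(\mu)$ by $\nabla\varphi(\bar X)$ inside the resulting expectation costs another $O(1/n)$. On the support of $\chi$ we have $\nabla\varphi^\top\Sigma\nabla\varphi\ge c$. The integrand in (10) is therefore at most

$$
-cn^{-1/2}\,\mathbb E_\beta\Psi(\bar X)+C/n .
$$

Thus $\langle f_J,\Psi(\bar X)\rangle\le C_1/\sqrt n$ for all $J\in\mathcal J$, and

$$
E=\tfrac12\big(1+\sqrt n\,\Psi(\bar X)/C_1\big)
$$

is an e-value. It always satisfies $\log E\ge-\log2$. When $\chi(\bar X)=1$,

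$$
\log E\ge\tfrac12\log n-2\sqrt n\,|\varphi(\bar X)-\varphi(x^\circ)|-\log(2C_1).
$$

Under $\beta^\circ$, the middle term has bounded expectation, and $\Pr(\chi(\bar X)\ne1)=O(1/n)$. Lemma 1 completes the proof. ∎

**Proof of Proposition 4.** Here $s(y,a)=f_{J_0}(y)\,D_{\mathrm{KL}}(\delta_0(y)\|a)$. Pinsker's inequality verifies Assumption 2 and case (S), with $A$ viewed as a subset of its affine hull.

For a count vector $x$, let $m_J(x)=\int\prod_iP_i(\beta)^{x_i}\,dJ$. Any $J\in\mathcal J$ has the same predictive probabilities as $J_0$:

$$
\frac{m_J(y+e_i)}{m_J(y)}=\frac{m_{J_0}(y+e_i)}{m_{J_0}(y)}\qquad\text{for all }y\in\mathcal Y\text{ and all }i .
$$

Hence $m_J/m_{J_0}$ takes the same value at any two records that differ in one customer's choice. It is therefore constant on $\mathcal Y$, and normalization gives $f_J=f_{J_0}$. Thus $\mathcal F=\{f_{J_0}\}$, which proves the formula for $I$.

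By sufficiency, $D_{\mathrm{KL}}(f_{\beta^\circ}\|f_{J_0})$ is the relative entropy between the law of $n$ customer choices under $\beta^\circ$ and their Bayes mixture. Clarke and Barron (1990) show that this equals $\frac d2\log n+O(1)$ at an interior point of a minimal regular $d$-dimensional exponential family, provided the prior density is continuous and positive there. The MNL model is such a family because the features span $\mathbb R^d$ and $X_0=0$. ∎
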